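\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\length}{L}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Existence and confinement of multiple penalized principal curves]
{Multiple penalized principal curves: a short proof of existence and confinement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the functional of Kirov and Slep\v{c}ev, which fits finitely many
curves to a measure and charges for their length and their number. We give a
short, self-contained proof that minimizers exist and that all of them lie in the
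convex hull of the data. The only geometric input is a Pythagorean inequality for
the projection onto the hull. It provides the reduction to a compact set needed
for existence, and it shows that each curve of a minimizer stays at a constant
distance from the hull. This removes the transport plan and the case-by-case
surgery used in the known argument for a single curve.
\end{abstract}

\maketitle

\noindent\textbf{Classification.} 49Q20, 49J45, 65D10.

\section{Introduction}

We are concerned with summarizing a distribution of data in $\R^d$ by a few
curves. For one curve the question goes back to the \emph{principal curves} of
Hastie and Stuetzle \cite{HS}. K\'egl, Krzy\.zak, Linder, and Zeger \cite{KKLZ}
posed it as a minimization problem with a bound on length. Lu and Slep\v{c}ev
\cite{LS} treated a version with a length penalty, related to the
average-distance problem of Buttazzo, Oudet, and Stepanov \cite{BOS}. Kirov and
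Slep\v{c}ev \cite{KS} then admitted several curves, at a fixed price for each
additional one. Their basic result \cite[Lemma 2.2]{KS} makes two assertions:
minimizers exist, and every minimizer lies in the convex hull of the support of
the data. We refer to the second as \emph{confinement}.

Our aim is to obtain both assertions from one inequality. Projection onto the
hull never raises the energy, and together with the Arzel\`a--Ascoli theorem
this yields \emph{some} minimizer in the hull. That part of the argument is
classical, and we keep it. Confining \emph{every} minimizer takes more, since
projection need not lower the energy strictly. For a single curve this is done in
\cite{LS} by transporting the data to the curve, isolating an arc outside the
hull, and replacing or removing that arc according to the position of its ends.

This is the part we simplify. We retain the term that is thrown away when one says
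that the projection is $1$-Lipschitz. The term survives summation along a curve,
so a curve that the projection fails to shorten has constant distance from the
hull. The same term shows that every curve of a minimizer touches the hull, and
so the constant is zero.

\subsection{Outline}
Section \ref{sec:main} recalls the functional, derives the projection inequality,
and proves the result, Theorem \ref{thm}. Only textbook facts are assumed. Section
\ref{sec:disc} compares the proof with earlier ones.

\section{The functional and its minimizers}\label{sec:main}

Throughout, $\mu$ is a finite positive Borel measure on $\R^d$ with compact support
and $\mu(\R^d)>0$. The convex hull of $\supp\mu$ is denoted by $K$. It is nonempty
and compact.

\subsection{Multiple penalized principal curves}
Let $\mathcal C$ consist of all $1$-Lipschitz maps $\eta:[0,a]\to\R^d$, where
$a\ge0$ may depend on $\eta$. The length $\length(\eta)$ is the supremum of
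$\sum_j|\eta(t_j)-\eta(t_{j-1})|$ over the partitions $t_0<\dots<t_n$ of $[0,a]$.
The admissible set $\mathcal A$ consists of the finite families
$\gamma=(\gamma^1,\dots,\gamma^k)$ with $k=k(\gamma)\ge1$ and
$\gamma^i\in\mathcal C$. We write $\Gamma$ for the union of the images of the
$\gamma^i$, which is compact, and $\length(\gamma)=\sum_i\length(\gamma^i)$. For
$\lambda_1,\lambda_2>0$ and $p\ge1$, the functional of \cite{KS} is
\begin{equation}\label{mppc}\tag{MPPC}
E(\gamma)=\int_{\R^d}d(x,\Gamma)^p\,d\mu(x)
+\lambda_1\bigl(\length(\gamma)+\lambda_2(k(\gamma)-1)\bigr).
\end{equation}
It is finite on $\mathcal A$. We call the integral the \emph{fidelity term}.

\subsection{Projection onto the convex hull}
For $y\in\R^d$ let $Py$ be the point of $K$ nearest to $y$, and let
$h(y)=|y-Py|$. Thus $h$ vanishes exactly on $K$. The inequality we need is
\begin{equation}\label{pyth}
|Py-Pz|^2+|h(y)-h(z)|^2\le|y-z|^2\qquad\text{for all }y,z\in\R^d.
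\end{equation}
To verify it, split $y-z$ into $u=Py-Pz$ and $v=(y-Py)-(z-Pz)$. The segment from
$Py$ to $Pz$ lies in $K$, so $Py$ is its nearest point to $y$, which gives
$(y-Py)\cdot u\ge0$. In the same way $(z-Pz)\cdot u\le0$. Hence $u\cdot v\ge0$ and
$|y-z|^2\ge|u|^2+|v|^2$. Finally, $|v|\ge|h(y)-h(z)|$ by the triangle inequality.

In particular $P$ is $1$-Lipschitz, so
$P\gamma:=(P\circ\gamma^1,\dots,P\circ\gamma^k)$ is admissible whenever $\gamma$
is. Both the length and the distance to the data inherit \eqref{pyth}.

\begin{lemma}\label{lem}
Let $\eta\in\mathcal C$ and $\gamma\in\mathcal A$.
\begin{enumerate}
\item[(i)] If $y$ and $z$ lie on $\eta$, then
$\length(P\circ\eta)^2+|h(y)-h(z)|^2\le\length(\eta)^2$.
\item[(ii)] If $x\in K$ and $y$ is a point of $\Gamma$ nearest to $x$, then
$d(x,P\Gamma)^2+h(y)^2\le d(x,\Gamma)^2$.
\end{enumerate}
Consequently $E(P\gamma)\le E(\gamma)$.
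\end{lemma}

\begin{proof}
(i) Take any partition for which $y$ and $z$ are among the points
$y_j=\eta(t_j)$, and form the planar vectors
\[
w_j=\bigl(|Py_j-Py_{j-1}|,\ |h(y_j)-h(y_{j-1})|\bigr).
\]
By \eqref{pyth},
$\bigl|\sum_jw_j\bigr|\le\sum_j|w_j|\le\sum_j|y_j-y_{j-1}|\le\length(\eta)$.
The second coordinate of $\sum_jw_j$ is at least $|h(y)-h(z)|$, and the supremum
of the first over these partitions is $\length(P\circ\eta)$.

(ii) Apply \eqref{pyth} with $z=x$, using $Px=x$, $h(x)=0$, and $Py\in P\Gamma$.

The last claim follows because $\mu$ is carried by $K$ and $k(P\gamma)=k(\gamma)$.
\end{proof}

\subsection{Existence and confinement of minimizers}

\begin{theorem}[{\cite[Lemma 2.2]{KS}}]\label{thm}
For all $\lambda_1,\lambda_2>0$ and $p\ge1$, the infimum of \eqref{mppc} over
$\mathcal A$ is attained, and every minimizer satisfies $\Gamma\subset K$.
\end{theorem}

\begin{proof}
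\emph{Existence.} Choose $R$ with $\lambda_1R>\inf_{\mathcal A}E$, and let $X$ be
the set of $1$-Lipschitz maps $[0,R]\to K$. By the Arzel\`a--Ascoli theorem, $X$ is
compact in the uniform metric. If $E(\gamma)\le\lambda_1R$, then $\gamma$ has
$k\le1+R/\lambda_2$ curves, each of length at most $R$. Project each curve onto
$K$, parametrize it by arc length, and let it rest at its endpoint until time $R$.
By Lemma \ref{lem} this gives an element of $X^k$ of no greater energy. It is
therefore enough to minimize $E$ over finitely many compact sets $X^k$.

On $X^k$ the length is lower semicontinuous, being a supremum of continuous
functions. The fidelity term is continuous, because for $x\in K$ the number
$d(x,\Gamma)\in[0,\diam K]$ changes by at most $\varepsilon$ when the curves move
by at most $\varepsilon$. So the minimum is attained.

\emph{Confinement.} Let $\gamma$ be any minimizer. By Lemma \ref{lem}, projection
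increases no length and no distance to the data. As it cannot lower the energy,
\[
\length(P\circ\gamma^i)=\length(\gamma^i)\ \text{ for all }i,
\qquad
d(x,P\Gamma)=d(x,\Gamma)\ \text{ for $\mu$-a.e.\ }x.
\]
By (ii), for $\mu$-a.e.\ $x$ the points of $\Gamma$ nearest to $x$ lie in $K$. Since
$\mu\ne0$, some curve meets $K$. Discarding the curves that miss $K$ thus leaves an
admissible family with the same fidelity term, and saves at least
$\lambda_1\lambda_2$ per discarded curve. Hence every curve meets $K$. By (i), $h$
is constant along each curve, so $h=0$ on $\Gamma$.
\end{proof}

The next two examples show what the discarding step is for.

\begin{example}\emph{An idle point.}
Let $\mu=\delta_0$, and let $\gamma$ consist of two constant curves, at $0$ and at
$z\ne0$. Then $\Gamma\not\subset K$, yet $E(P\gamma)=E(\gamma)$. Comparison with
$P\gamma$ alone therefore cannot prove confinement. If $\lambda_2$ were zero, this
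$\gamma$ would be a minimizer, so the positivity of $\lambda_2$ has to be used.
\end{example}

\begin{example}\emph{A single curve.}
If only $k=1$ is allowed, the same proof applies and there is nothing to discard:
the curve meets $K$ by (ii) and stays in $K$ by (i). This recovers
\cite[Lemma 2.2]{LS}, with the projected curve as the only competitor.
\end{example}

\section{Discussion and Conclusions}\label{sec:disc}

Confinement uses each of the three terms of \eqref{mppc} once. The fidelity term
places the points nearest to the data in $K$, the price of a component makes every
curve meet $K$, and the length keeps it there. The exponent plays no role: the
proof is unchanged if $r^p$ is replaced by any continuous, strictly increasing,
nonnegative function of $r\ge0$.

\subsection{Relation to other approaches}
Statement numbers refer to the arXiv versions of the papers cited.

The compactness argument is that of \cite{KKLZ,LS,KS}, phrased as minimization
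over a compact set, and we claim nothing new for it. Warren, Afanassiev, Kobayashi,
Kim, and Schiebinger \cite[Proposition 2.1]{WAKKS} extend existence for one curve
to compact metric spaces. The proof written in \cite{KS} produces a minimizer in
$K$ and contains no separate argument for arbitrary minimizers.

The closest proof of confinement that we know is the one for a single curve in
\cite[Lemma 2.2]{LS}. It starts from an optimal transport plan between $\mu$ and a
measure on the curve, whose existence is quoted from earlier work. It selects a
maximal arc outside $K$ and shows by projection that this arc receives no mass. It
then builds a second competitor, replacing the arc by a chord if both of its ends
are in $K$ and cutting it off otherwise. With several curves, one would also have
to discard those that miss $K$ altogether. Our proof keeps only the projection and
the discarding. Part (ii) of Lemma \ref{lem} holds point by point, so no plan or
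measurable choice of nearest points is needed. Part (i) applies to a whole curve,
so no arc is selected, no curve is cut, and endpoints need no separate treatment.
For the length-constrained problem over connected sets, which we do not address,
O'Brien, Kobayashi, and Kim \cite[Theorem 3.7]{OKK} likewise obtain confinement by
a projection followed by a further modification of the set.

The ingredients of our proof are classical. Inequality \eqref{pyth} is a form of
the firm nonexpansiveness of convex projections \cite[Chapter 4]{BC}, and the
corresponding equality case for a pair of points is noted in the proof of
\cite[Lemma 2.3]{LS}. Adding the planar vectors $w_j$ is the usual way to bound the
length of a curve in a product space from below. Projection is also a standard
route to convex hull properties of vector-valued minimizers; see Diening, Kreuzer,
and Schwarzacher \cite{DKS}. What we add is the observation that, once the second
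term of \eqref{pyth} is kept, the comparison already made for existence also
replaces the surgery.

\end{document}
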